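# A Curse of Dimensionality in Learning Coupled-Field Heterogeneous Materials, with Applications to Implicit Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators are used to predict how a specimen responds to loading when neither its constitutive law nor its microstructure is known. Since the response comes from a local law, one may hope that it is much easier to learn than an arbitrary Lipschitz function of the load. We show that in the worst case it is not. We consider planar bodies with four coupled unknown fields. The law is nonlinear, measurable in space, strongly monotone and Lipschitz, with a fixed, sufficiently large contrast $\kappa$. The loads are combinations of $m$ explicit $C^2$ boundary patterns. For the worst load distribution, the minimax $L^2$ error after $N$ exact full-field experiments lies between constant multiples of

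$$N^{-1/m-\exp(-c_0\sqrt{\log\kappa})}\qquad\text{and}\qquad N^{-1/m},$$

where $c_0>0$ is an absolute constant. Nearest-neighbor lookup attains the upper bound. The same lower bound holds for uniform approximation by implicit Fourier neural operators (IFNOs), with $N$ replaced by the number of stored bits, or by the number of real parameters times the number of ReLU evaluations. With eight fields, the laws can be taken to derive from uniformly convex energies. The proof constructs a material that acts as a read-only memory of arbitrary size at fixed contrast.

## 1. Introduction

Data-driven material modeling replaces the calibration of a constitutive law by regression from loads to responses. You, Zhang, Ross, Lee and Yu [1] developed this approach for a single heterogeneous specimen whose law and microstructure are both unknown. Their IFNO, a weight-tied residual form of the Fourier neural operator [2], stores the specimen in its weights. They prove that it is a universal approximator whenever the discretized problem has a convergent fixed-point iteration. Their theorem bounds neither the size of the network nor the number of experiments needed to train it.

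There is reason to expect good bounds. For a linear material, $m$ experiments determine the response to an $m$-parameter family of loads. For a nonlinear material, the unknown is a function of position and strain, and the number of its arguments does not grow with $m$. This suggests an error rate whose exponent is independent of $m$, at least for uniformly elliptic laws. A general Lipschitz function of $m$ variables can only be learned at the rate $N^{-1/m}$.

We show that this expectation fails for planar systems of four fields, even though the solution is unique and is computed by a contractive iteration. There are three results.

1. At a fixed large contrast $\kappa$, a material can store $N$ arbitrary bits, for any $N$. Each bit is read by applying a smooth boundary load, and it changes the response by at least a constant times $N^{-\alpha}$, where $\alpha=1/m+e^{-c_0\sqrt{\log\kappa}}$ (Theorem 1).
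2. No learning method has worst-case error of smaller order than $N^{-\alpha}$ after $N$ random experiments (Theorem 2). In particular, for $0<\delta\le1$, a contrast $\exp(C\log^2(2m/\delta))$ forces the optimal exponent to lie between $1/m$ and $(1+\delta)/m$.
3. The exponent $\alpha$ also limits every quantitative version of the approximation theorem of [1] on this class of materials (Theorem 3).

Section 2 states the problem and reviews earlier work. Section 3 constructs the materials, Section 4 draws the consequences for learning, and Section 5 lists what remains open.

## 2. Background and Related Work

### 2.1. Problem statement: learning one unknown specimen

Let $\Omega=(0,1)^2$, with points $\mathbf x=(x,y)$, and let $u:\Omega\to\mathbb R^{d_u}$. A *law of contrast $\kappa$* is a map $A:\Omega\times\mathbb R^{d_u\times2}\to\mathbb R^{d_u\times2}$, measurable in $\mathbf x$, such that $A(\mathbf x,0)=0$ and

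$$
(A(\mathbf x,\xi)-A(\mathbf x,\xi')):(\xi-\xi')\ge|\xi-\xi'|^2,\qquad |A(\mathbf x,\xi)-A(\mathbf x,\xi')|\le\kappa|\xi-\xi'|
\tag{2.1}
$$

for almost every $\mathbf x$ and all $\xi,\xi'$. We write $\mathcal M_\kappa$ for this class. The subclass $\mathcal M^{\rm pot}_\kappa$ consists of the laws $A=\nabla_\xi\Psi$ that derive from an energy.

Given patterns $w_1,\dots,w_m\in C^2(\overline\Omega;\mathbb R^{d_u})$ and a load $\mathbf F\in[0,1]^m$, let $\mathcal G_A[\mathbf F]$ be the unique $H^1$ solution of

$$
\operatorname{div}A(\mathbf x,\nabla u)=0\ \text{ in }\Omega,\qquad u=\sum_{i=1}^mF_iw_i\ \text{ on }\partial\Omega .
\tag{2.2}
$$

The iteration $u\mapsto u+\kappa^{-2}(-\Delta)^{-1}\operatorname{div}A(\mathbf x,\nabla u)$, with the Dirichlet Laplacian, contracts the $H^1$ seminorm by $(1-\kappa^{-2})^{1/2}$. So do its Galerkin discretizations. These problems therefore have the fixed-point structure on which [1] is based.

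A learner receives $N$ independent loads drawn from a distribution $\mu$, together with their exact responses, and returns a predictor $\widehat{\mathcal G}$. The minimax error is

$$
\mathcal E_N=\sup_\mu\ \inf_{\widehat{\mathcal G}}\ \sup_{A\in\mathcal M_\kappa}\ \mathbb E\,\big\|\widehat{\mathcal G}[\mathbf F]-\mathcal G_A[\mathbf F]\big\|_{L^2(\Omega)},
\tag{2.3}
$$

where $\mathbf F\sim\mu$ is a fresh load. The learner knows $\mu$ and $\kappa$, may randomize, and has unlimited computing power.

### 2.2. The IFNO architecture

On a grid of $M$ points, an IFNO lifts its input affinely to $d$ channels and applies $L$ times the same layer

$$h\mapsto h+\Delta t\,\operatorname{ReLU}\big(Wh+\mathcal F^{-1}(R\cdot\mathcal Fh)+c\big).$$

It then projects with a pointwise network of hidden width $d_Q$. We allow any number of Fourier modes, and the lifting, bias and projection may depend on the grid point. The load may be encoded in any fixed way, including the zero padding of [1]. The output is converted to a function by any fixed linear interpolation. We write $n_\theta$ for the number of real parameters and $n_\sigma=M(dL+d_Q)$ for the number of ReLU evaluations.

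### 2.3. Earlier bounds and borrowed ideas

*Upper bounds.* Universality is known for Fourier neural operators [3] and for their equilibrium versions [4]. Nguyen and Schneider [5] obtain accuracy uniform over all linear elastic microstructures of bounded contrast, with the microstructure supplied as an input. Unknown linear elliptic operators can be learned from polylogarithmically many experiments [6, 7]. Multiscale monotone equations are studied in [8, 9], with the law given.

*Lower bounds.* The closest results are the curses of parametric and data complexity [10, 11, 12]; see [13] for a survey. They concern abstract classes of Lipschitz or differentiable operators, and their hard instances are not required to solve a local equation. They therefore leave open whether locality and uniform ellipticity remove the curse. To our knowledge, Theorem 2 is the first result showing that the curse can persist under both constraints.

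*Realization results.* Composites with unbounded contrast can realize very general behavior [14]. The difficulty here is that the contrast must stay fixed as $N\to\infty$.

*Tools.* The profile in Lemma 3 is a variant of the counterexamples to unique continuation for elliptic systems; see [15]. Decoding a multilinear extension along lines goes back to [16]. Turning codewords into nearly orthogonal vectors is the idea of [17, 18]. Addressing a memory through a tree of switches resembles [19]. Lemma 5 uses Minty's correspondence between monotone maps and contractions [20] and the convex interpolation formula of [21].

## 3. Materials That Store a Table

### 3.1. The main theorem

**Theorem 1.** *Let $d_u=4$. There are absolute constants $c_0,\kappa_0>0$ and fixed patterns $w_1,w_2,\ldots\in C^2(\overline\Omega;\mathbb R^{d_u})$ with the following property. Let $\kappa\ge\kappa_0$ and $m\ge1$, and put*

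$$\alpha=\frac1m+e^{-c_0\sqrt{\log\kappa}} .\tag{3.1}$$

*For every $N\ge1$ there are distinct loads $\mathbf F^1,\dots,\mathbf F^N\in[0,1]^m$, fields $u_j^0,u_j^1$ for $j\le N$, and a linear functional $\ell$ of norm one on $L^2$, such that:*

1. *$\ell(u_j^0)=0$ and $\ell(u_j^1)\ge c_\kappa N^{-\alpha}$, where $c_\kappa>0$ depends only on $\kappa$.*
2. *For every $\beta\in\{0,1\}^N$ there is $A_\beta\in\mathcal M_\kappa$ with $\mathcal G_{A_\beta}[\mathbf F^j]=u_j^{\beta_j}$ for all $j$. The stress $A_\beta(\mathbf x,\nabla u_j^{\beta_j})$ also depends only on $j$ and $\beta_j$.*

*The same holds for $d_u=8$ with $A_\beta\in\mathcal M_\kappa^{\rm pot}$.*

The digits of the load form an address. A signal follows this address down a binary tree of shrinking channels, reads one bit at a leaf, and passes through a merging tree to an output region.

A monotone material cannot amplify the difference between two signals. If each switch in the tree lost a fixed factor, the exponent would stay bounded away from zero. The main task is thus to make the switches almost lossless.

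We first build an abstract circuit. We then realize its signals as exact equilibrium fields, and finally fit a law to those fields. In this section, $C$ and $c$ denote absolute positive constants that may change from line to line.

### 3.2. A contractive memory circuit

Fix integers $r\ge2$ and $n\ge1$, put $k=2^r$, and assume until Section 3.5 that $m\le k$. Set

$$b=\lceil k/m\rceil,\qquad\vartheta=e^{-1/k},\qquad\nu=\frac1{20k},\qquad\lambda=\frac1{60k^2}.$$

Then $\vartheta^2\ge0.6$ and $1-\vartheta^2\ge1/k$. Choose a prime $q\in[21rk,42rk]$, so that $r/(q-2)\le\nu$. Let

$$Z=\mathbb F_q^r\setminus\{0,1\}^r,\qquad H=\mathbb R^{Z\times\mathbb F_q}\oplus\mathbb R^m\oplus\mathbb R,\qquad D=2\dim H .$$

We call the three parts of $H$ the *codeword*, the *payload* and the *flag*. Note that $q^{r+1}\le D\le4q^{r+1}$, so $\log D\le Cr^2$.

A *register* holds a vector $(p_0;p_1)\in H\oplus H=\mathbb R^D$. Three kinds of gates act on it.

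- **(R)** Rotate two coordinates.
- **(S)** Replace one coordinate $s$ by $\psi(s)$, where $\psi$ is $\vartheta$-Lipschitz and $\psi(0)=0$.
- **(T)** View two coordinates as a complex number $z$, and fix $\rho>0$ and $\theta,\theta'\in[-\pi,\pi]$. If $|z|\le\nu\rho$, leave $z$ unchanged. If $z=\rho+\zeta$ with $|\zeta|\le\nu\rho$, replace it by $\vartheta\rho e^{\mathrm i\theta}+\zeta e^{\mathrm i\theta'}$. Otherwise the gate is undefined.

A *circuit* has $2kn+1$ levels, whose depths are $0,1,\dots,kn,\dots,1,0$. A level of depth $j$ has $2^j$ registers, indexed by binary strings, and each register runs its own list of gates.

While the depth increases, a register that ends with $(p_0;p_1)$ starts its two children with $(p_0;0)$ and $(p_1;0)$. While the depth decreases, two siblings must end with $(p_0;0)$ and $(p_1;0)$, and they start their parent with $(p_0;p_1)$. On input $\mathbf F$, the first register starts with $(0,\mathbf F,0;0)$. The registers of depth $kn$ are called *leaves*.

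**Lemma 1.** *There are distinct loads $\mathbf F_\omega\in[0,1]^m$, indexed by $\omega\in\{0,1\}^{kn}$, and a number $s_*\ge(2^bD^C)^{-n}$ with the following property. For every table $\beta:\{0,1\}^{kn}\to\{0,1\}$ there is a circuit with at most $CD^4$ gates per register such that, on input $\mathbf F_\omega$, all gates are defined and the last register ends with $\beta(\omega)s_*e_1$.*

*The table enters only through one gate (S) in each leaf $\omega'$. This gate depends only on $\beta(\omega')$, and it receives zero unless $\omega'=\omega$.*

*Proof.* **Step 1: derived operations.** Every element of $SO(D)$ is a product of at most $D^2$ gates (R). Hence (T) can be applied in any plane at a cost of $CD^2$ gates. By the singular value decomposition with signed singular values, every linear map of norm at most $\vartheta$ has the same cost.

Let $B$ be linear with $\|B\|\le t$. Let $\psi$ act coordinatewise by $t'$-Lipschitz functions that vanish at $0$. For any fixed $g>0$, the map

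$$gp\longmapsto\frac g{4tt'}\,\psi(Bp)\tag{3.2}$$

also costs $CD^2$ gates. Indeed, it is $B/(2t)$ followed by the $\frac12$-Lipschitz functions $s\mapsto\frac g{4tt'}\psi_i(2ts/g)$.

**Step 2: loads and codewords.** Split a word $a\in\{0,1\}^k$ into $m$ blocks of at most $b$ bits. Read each block as a binary integer and add one. This gives $I(a)\in\{1,\dots,2^b\}^m$. For an address $\omega=(a^1,\dots,a^n)$ define

$$T^{n+1}=0,\qquad T^l=2^{-b-1}\big(I(a^l)+\lambda T^{l+1}\big),\qquad\mathbf F_\omega=T^1 .$$

All $T^l$ lie in $[0,1]^m$, and $T^l$ determines both $a^l$ and $T^{l+1}$. The loads are therefore distinct.

List $\{0,1\}^r$ as $z_1,\dots,z_k$. Let $P_a=\sum_ja_jL_j$ be the multilinear polynomial over $\mathbb F_q$ with $P_a(z_j)=a_j$, where the $L_j$ are the Lagrange basis polynomials. Its total degree is at most $r$. Define

$$\mathbf c(a)=\sum_{z\in Z}e_{(z,P_a(z))}\in\mathbb R^{Z\times\mathbb F_q}.$$

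Let $\Sigma(\mathbf c)$ be the sum of the entries of $\mathbf c$ divided by $|Z|$. Then $\Sigma(\mathbf c(a))=1$ and $\|\Sigma\|=(q/|Z|)^{1/2}\le1$.

**Step 3: the encoder.** Suppose that the payload in the first half of a register is $gT^l$. We apply (3.2) twice.

The first linear map discards everything except this payload and makes one extra copy of the relevant coordinate for each bit of $a^l$. Its norm is at most $D$. The scalar functions then compute

$$\lambda T_i^{l+1}=\operatorname{dist}(2^{b+1}T^l_i,\mathbb Z)\qquad\text{and}\qquad1+a_j^l .$$

They can be chosen $2^{b+2}$-Lipschitz and zero at zero, because $2^{b+1}T_i^l$ lies in an interval $[I,I+\frac14]$ with $I$ a positive integer.

The second linear map keeps the new payload and writes $\sum_jL_j(z)(1+a_j^l)$ into each coordinate $(z,v)$. Here $L_j(z)$ is represented by an integer in $\{1,\dots,q\}$, so the norm is at most $qD\le D^2$. The number written is a positive integer congruent to $1+P_{a^l}(z)$, since $\sum_jL_j=1$. In coordinate $(z,v)$, apply a $1$-Lipschitz function that equals $1$ at the positive integers congruent to $1+v$ and $0$ at all other integers.

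The register now holds

$$2^{-b-6}D^{-3}g\,\big(\mathbf c(a^l),\lambda T^{l+1},0;\,0\big).\tag{3.3}$$

**Step 4: the switch.** Fix $j\le k$ and $g>0$. Suppose that a register holds either zero or $g(\mathbf c(a),p,0;0)$, where $a$ is arbitrary and $|p|_\infty\le\lambda$. In the second case we will place

$$\vartheta^3g\,(\mathbf c(a),p,0)\ \text{ in half number }a_j,\quad\text{and zero in the other half.}\tag{3.4}$$

All gates fix zero, so the first case needs no attention.

The lines $\Lambda$ through $z_j$ partition $Z$. Each contains at most two points of $\{0,1\}^r$, so $|\Lambda\cap Z|\ge q-2$. For a polynomial $Q$ of degree at most $r$ on $\Lambda$, put

$$v_Q=|\Lambda\cap Z|^{-1/2}\sum_{z\in\Lambda\cap Z}e_{(z,Q(z))},$$

and let $v_Q^0,v_Q^1$ be its copies in the two halves. Distinct polynomials agree in at most $r$ points, so $0\le v_Q\cdot v_{Q'}\le\nu$ for $Q\ne Q'$.

For each $\Lambda$ and each $Q$ with $Q(z_j)=1$, in turn, apply (T) in the plane with basis $(v_Q^0,v_Q^1)$. Use $\rho=g|\Lambda\cap Z|^{1/2}$, $\theta=\pi/2$ and $\theta'=0$. There are at most $q^r\cdot q^{r+1}\le D^2$ such gates.

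To see what they do, let $Q'=P_a|_\Lambda$. By induction over the gates, the part of the register that belongs to $\Lambda$ is always $\rho v^0_{Q'}$ or $\vartheta\rho v^1_{Q'}$. If $Q\ne Q'$, its projection onto the plane has norm at most $\nu\rho$, so the gate is defined and does nothing. If $Q=Q'$, the gate sends $\rho v_Q^0$ to $\vartheta\rho v_Q^1$. Since $Q'(z_j)=a_j$ on every line, the result is

$$g(\mathbf c(a),p,0;\,0,0,0)\ \text{ if }a_j=0,\qquad g(0,p,0;\,\vartheta\mathbf c(a),0,0)\ \text{ if }a_j=1 .$$

It remains to move the payload. Apply the linear map

$$(\mathbf c_0,p,*\,;\,\mathbf c_1,*,*)\longmapsto\big(\vartheta^3\mathbf c_0,\ \vartheta^3p,\ \vartheta\sqrt{1-\vartheta^2}\,\Sigma(\mathbf c_1);\ \vartheta^2\mathbf c_1,0,0\big),$$

whose norm is at most $\vartheta$. The flag becomes $a_j\rho_0$, where $\rho_0=g\vartheta^2\sqrt{1-\vartheta^2}\ge g/k$.

Let $e_i^0,e_i^1$ be the payload directions in the two halves. For $i=1,\dots,m$, apply (T) in the plane spanned by the flag direction and $(e_i^0-e_i^1)/\sqrt2$. Use $\rho=\vartheta^{i-1}\rho_0$, $\theta=0$ and $\theta'=\pi$. Since $m\le k$, we have $\nu\rho\ge\nu g/(3k)=\lambda g$, so the gate is defined. It does nothing if $a_j=0$. If $a_j=1$, it multiplies the flag by $\vartheta$ and exchanges the two $i$-th payload coordinates.

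Finally, erase the flag by (S) with $\psi=0$. This gives (3.4) with $CD^4$ gates.

**Step 5: assembly.** On the way down, the registers of depth $(l-1)k+j-1$ run the switch for bit $j$, preceded by the encoder when $j=1$. On input $\mathbf F_\omega$, only the registers indexed by prefixes of $\omega$ are nonzero. A round of $k$ switches multiplies the amplitude by $\vartheta^{3k}=e^{-3}$. By (3.3), the amplitude $g_l$ after the $l$-th encoder does not depend on $\omega$, and

$$g_1=2^{-b-6}D^{-3},\qquad g_{l+1}=2^{-b-6}D^{-3}\lambda e^{-3}g_l .$$

Each leaf $\omega'$ maps its contents linearly to $\frac12\Sigma(\mathbf c_0)e_1$ and then applies (S) with $\psi(s)=\beta(\omega')s/2$.

On the way up, each register receives two numbers $s_0,s_1\ge0$ with $s_0s_1=0$. Rotate them to $(s_0-s_1,s_0+s_1)/\sqrt2$ and apply $\psi(s)=\vartheta|s|$ to both coordinates. They are now equal, and another rotation gives $(\vartheta(s_0+s_1),0)$.

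The output is therefore $\beta(\omega)s_*e_1$, with $s_*=e^{-n-3}g_n/4\ge(2^bD^C)^{-n}$. ∎

A material has to carry out each gate continuously. Call a family of $C^1$ paths in $\mathbb R^2$, parametrized by $t\in[0,1]$, an *admissible motion* if it contains the zero path and the difference $\delta$ of any two paths satisfies

$$\delta\cdot\dot\delta\le0,\qquad|\dot\delta|\le2k|\delta| .\tag{3.5}$$

**Lemma 2.** *The gates (R) and (T) are end maps of admissible motions. For a gate (S), so is the map $(0,s)\mapsto(\psi(s),\sqrt{1-\vartheta^2}\,s)$.*

*Proof.* For (R), rotate at constant speed through an angle in $[-\pi,\pi]$.

For (S), let $\theta=\arcsin\vartheta$ and use the path $(\vartheta^{-1}\psi(s)\sin\theta t,\ s\cos\theta t)$. Since $|\vartheta^{-1}(\psi(s)-\psi(s'))|\le|s-s'|$, the norm $|\delta|$ is nonincreasing. Moreover $|\dot\delta|\le\frac\pi2|s-s'|$ and $|\delta|\ge k^{-1/2}|s-s'|$.

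For (T), keep the points near $0$ fixed. Move $\rho+\zeta$ along $z(t)+\zeta e^{\mathrm i\theta't}$, where $z(t)=\rho e^{(-1/k+\mathrm i\theta)t}$. Each of the two discs moves rigidly, so only mixed pairs need checking. For these, $\delta=z+e$ with $|e|\le2\nu\rho$ and $|\dot e|\le\pi\nu\rho$. Using $z\cdot\dot z=-|z|^2/k$ and $|\dot z|\le3.2\rho$, we obtain

$$\delta\cdot\dot\delta\le\rho^2(-0.6/k+10\nu)<0,\qquad|\dot\delta|\le3.3\rho,\qquad|\delta|\ge0.7\rho .$$

This gives (3.5), because $k\ge4$. ∎

### 3.3. From circuits to equilibrium fields

For a map $f$ from the plane to a complex vector space, put

$$J(f)=\operatorname{Im}(\overline{f_x}\cdot f_y).$$

If $f=u+\mathrm iv$, then $S=(v_y,-v_x)$ is divergence free and $J(f)=S:\nabla u$. Thus $v$ is a stress potential and $J$ is the work density.

We need channels that do not leak into one another. The next lemma supplies them.

**Lemma 3.** *There are $\gamma\ge1$ and $\phi\in C^2(\mathbb R^2;\mathbb C^2)$ such that $\phi(X,Y)=0$ for $Y\notin(0,1)$ and*

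$$J(\phi)\ge c\,(|\phi|^2+|\nabla\phi|^2),\qquad\operatorname{Im}(\bar\phi\cdot\phi_Y)=-|\phi|^2,\qquad|\phi|+|\nabla\phi|\le Ce^{-\gamma X}.\tag{3.6}$$

*Moreover, $|\operatorname{Re}\phi|\ge ce^{-\gamma X}$ for $Y$ in a fixed neighborhood of $\frac12$.*

*Proof.* Choose a real $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(t-j)^2=1$. For $0<Y<1$, put $\Theta=Y(1-Y)$ and $t=\log\frac Y{1-Y}$. Define

$$a_j(Y)=e^{-|j|/2}\,\Theta^3\chi(t-j),\qquad N_j=\operatorname{sgn}(j)\,e^{|j|},$$

$$\phi(X,Y)=e^{-\gamma X-\mathrm iY}\sum_{j\in\mathbb Z}a_j(Y)\,e^{\mathrm iN_jX}\,\mathbf e_{j\bmod2},$$

where $\mathbf e_0,\mathbf e_1$ is the standard basis of $\mathbb C^2$ and $N_0=0$. At each point, each component contains at most one nonzero term.

On the support of $a_j$ we have $\Theta\asymp e^{-|j|}$, and $dt/dY=1/\Theta$. For fixed $\gamma$, derivatives of $\phi$ of order $i\le2$ are therefore $O(e^{-\gamma X}\Theta^{7/2-i})$. The extension by zero is $C^2$, and

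$$|\phi|^2+|\nabla\phi|^2\le Ce^{-2\gamma X}\Theta^5 .$$

Differentiation gives the identity in (3.6), as well as

$$e^{2\gamma X}J(\phi)=\gamma\sum_ja_j^2-\frac12\frac d{dY}\sum_jN_ja_j^2 .$$

For $|t|\ge1$, the last sum equals $\operatorname{sgn}(t)\Theta^6$. The second term then contributes $3\Theta^5|1-2Y|\ge\Theta^5$. For $|t|\le1$, the first sum is bounded below and the second term is bounded, so a large absolute constant $\gamma$ makes the total at least $\Theta^5$. This proves (3.6).

Near $Y=\frac12$ only the term $j=0$ is present, which gives the last claim. ∎

We take fields with values in $\mathbb C^4=\mathbb C^2\oplus\mathbb C^2$ and call the two summands *layers*. The boundary patterns are defined from

$$\widetilde w_i(x,y)=(1-x)\Big(\phi\big(0,\ i(i+1)(y-1+1/i)\big),\ 0\Big),\qquad i\ge1 .\tag{3.7}$$

For $d_u=4$ we set $w_i=\operatorname{Re}\widetilde w_i$. For $d_u=8$ we set $w_i=(\operatorname{Re}\widetilde w_i,\operatorname{Im}\widetilde w_i)$.

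**Lemma 4.** *For each table $\beta$ there are Lipschitz fields $f_\omega:\overline\Omega\to\mathbb C^4$, $\omega\in\{0,1\}^{kn}$, with the following properties.*

1. *$f_\omega=\sum_i(\mathbf F_\omega)_i\widetilde w_i$ on $\partial\Omega$, and $f_\omega$ depends on $\beta$ only through $\beta(\omega)$.*
2. *The difference $f$ of any two members of $\{f_\omega\}\cup\{0\}$ satisfies*
$$|\nabla f|^2\le K\,J(f)\quad\text{a.e.},\qquad K=D^C .\tag{3.8}$$
3. *On a fixed subregion of $\Omega$ we have $f_\omega=\beta(\omega)f_*$, where $f_*$ is independent of $\omega$ and $\beta$, and $\|\operatorname{Re}f_*\|_{L^2}\ge(2^bD^C)^{-n}$.*

*Proof.* **Layout.** Let $G\le CD^4$ bound the number of gates per register, and put $G'=5G+1$. Cut $\Omega$ into vertical strips called *stages*. The first stage has width $\frac14$. Then each level of depth $j$ receives $G'$ stages of width $2^{-j}/(8G')$. All levels together have width less than $\frac12$, and the remainder of $\Omega$ is the last stage.

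A register of depth $j$ occupies its dyadic $y$-interval of length $2^{-j}$. This interval is divided into $D$ equal *lanes*, one for each coordinate. Let $\tau(x)$ be continuous with $\tau(0)=0$, and let it increase affinely by $1/(kG')$ across each stage.

In a stage $[x_0,x_1]$, write $t=(x-x_0)/(x_1-x_0)$. A lane with lower edge $y_0(t)$, width $h(t)$ and real signal $p(t)$ contributes to its layer the field

$$p(t)\,\phi(X,Y),\qquad X=\tau(x),\qquad Y=\frac{y-y_0(t)}{h(t)} .\tag{3.9}$$

Lanes in the same layer have disjoint interiors. A lane whose signal is zero for all addresses may be added or removed freely. We use three operations, each lasting one stage.

- *Motion.* The two layers share a horizontal lane, and their pair of signals follows an admissible motion.
- *Transport.* The signal is constant, and $y_0$ and $h$ are affine in $t$. Idle horizontal lanes are a special case.
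- *Termination.* The signal and $y_0$ are constant, and $h(t)=(1-t)h(0)$. In (3.9) we use $X=\tau(x_0)-\log(1-t)$ instead.

Between gates, all signals are in the first layer. A gate (R) or (T) on coordinates $i,i'$ takes five stages. A quarter turn in lane $i'$ moves its signal to the second layer, and transport brings it to lane $i$. There we run the motion of Lemma 2. Two more stages return the second signal to the first layer of lane $i'$.

A gate (S) takes three stages: a quarter turn, the motion of Lemma 2, and termination of the second layer.

The final stage of a level performs the passage to the next level by transport. To split a register, compress each half of its lanes into the lower half of the corresponding child interval. To merge two registers, reverse this.

The first stage of $\Omega$ transports the intervals $[1-\frac1i,1-\frac1{i+1}]$, $i\le m$, to the payload lanes of the first register, with signals $(\mathbf F_\omega)_i$. The last stage terminates the output lane.

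This defines $f_\omega$. It is continuous across stages and vanishes on the three sides other than $x=0$. In a termination, the field is $O((1-t)^\gamma)$ and its gradient is $O((1-t)^{\gamma-1})$. Hence $f_\omega$ is Lipschitz. Property 1 now follows from (3.7) and Lemma 1.

**The inequality.** Let $s=2^{-j}$ on a level of depth $j$, and $s=1$ in the first and last stages. In a terminating lane, multiply $s$ by $1-t$. By construction,

$$X_y=0,\qquad D^{-C}\le sX_x,\ sY_y\le D^C,\qquad s|Y_x|+s\,t_x\le D^C .\tag{3.10}$$

These bounds do not depend on $n$ or $j$.

Both $J$ and $|\nabla f|^2$ are sums over the layers. It therefore suffices to treat one lane, taking the two layers together during a motion. There the difference of two fields is $f=\delta(t)\otimes\phi(X,Y)$, where $\delta$ is constant or satisfies (3.5). By (3.6),

$$J(f)=|\delta|^2X_xY_y\,J(\phi)-t_xY_y\,(\delta\cdot\dot\delta)\,|\phi|^2\ \ge\ D^{-C}s^{-2}|\delta|^2\big(|\phi|^2+|\nabla\phi|^2\big).$$

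By (3.5) and (3.10), we also have $|\nabla f|^2\le D^Cs^{-2}|\delta|^2(|\phi|^2+|\nabla\phi|^2)$. This proves (3.8).

**The output.** In the last stage, $f_\omega=\beta(\omega)s_*(\phi(X,Y),0)$. At the start of this stage, $\tau\le(2kn+2)/k\le3n$. The part of the lane with $t\le\frac12$ and $Y$ near $\frac12$ has area at least $c/D$. Lemma 3 gives

$$\|\operatorname{Re}f_*\|_{L^2}\ge cD^{-1/2}e^{-3\gamma n}s_*\ge(2^bD^C)^{-n}.\qquad∎$$

### 3.4. From equilibrium fields to constitutive laws

**Lemma 5.** *Let $\{f_\omega=u_\omega+\mathrm iv_\omega\}$ be a finite family in $H^1(\Omega;\mathbb C^4)$ that contains $0$. Suppose that all its differences satisfy (3.8), with $K>2$.*

1. *For $d_u=4$, some $A\in\mathcal M_{K^2}$ satisfies $\operatorname{div}A(\mathbf x,\nabla u_\omega)=0$ for all $\omega$.*
2. *For $d_u=8$, some $A\in\mathcal M^{\rm pot}_{4K^2+1}$ satisfies $\operatorname{div}A(\mathbf x,\nabla(u_\omega,v_\omega))=0$ for all $\omega$.*

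*In both cases, the stress of the solution with index $\omega$ depends only on $K$ and $f_\omega$.*

*Proof.* (1) Fix $\mathbf x$ outside a null set. Put $\xi_\omega=\nabla u_\omega$ and $S_\omega=(\partial_yv_\omega,-\partial_xv_\omega)$. Writing $\Delta$ for differences, (3.8) reads

$$|\Delta\xi|^2+|\Delta S|^2\le K\,\Delta\xi:\Delta S .\tag{3.11}$$

This is equivalent to $|\Delta(\xi-S)|\le\varrho\,|\Delta(\xi+S)|$, where $\varrho^2=(K-2)/(K+2)$. By Kirszbraun's theorem there is a $\varrho$-Lipschitz map $\Gamma_{\mathbf x}$ on $\mathbb R^{4\times2}$ with

$$\Gamma_{\mathbf x}(\xi_\omega+S_\omega)=\xi_\omega-S_\omega\quad\text{for all }\omega .$$

The $\varrho$-Lipschitz maps that fix $0$ form a compact metric space under locally uniform convergence. The interpolation conditions are jointly closed in the map and the data. The Kuratowski–Ryll-Nardzewski selection theorem therefore lets us choose $\Gamma_{\mathbf x}$ measurably in $\mathbf x$.

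Let $A_0(\mathbf x,\xi)$ be the fixed point of the contraction $S\mapsto\xi-\Gamma_{\mathbf x}(\xi+S)$. It is measurable in $\mathbf x$, being a limit of Picard iterates. Any two points of its graph satisfy (3.11), and $A_0(\mathbf x,\xi_\omega)=S_\omega$. Hence $A=KA_0$ belongs to $\mathcal M_{K^2}$, and its stresses $KS_\omega$ are divergence free.

(2) Regard $J$ as a quadratic form in $z=\nabla(u,v)\in\mathbb R^{8\times2}$. Its derivative $J'(z)$ consists of the blocks $(v_y,-v_x)$ and $(-u_y,u_x)$. It has norm $|z|$ and is divergence free.

Put $z_\omega=\nabla(u_\omega,v_\omega)$, $\widetilde J(z)=J(z)-|z|^2/(2K)$ and $\sigma_\omega=\widetilde J'(z_\omega)$. Define

$$V^*(\sigma)=\max_\omega\Big\{z_\omega:\sigma-\widetilde J(z_\omega)+\frac1{8K}|\sigma-\sigma_\omega|^2\Big\}.$$

At $\sigma=\sigma_{\omega'}$, the term with index $\omega'$ exceeds the term with index $\omega$ by

$$\widetilde J(\Delta z)-\frac{|\Delta\sigma|^2}{8K}\ \ge\ \frac{|\Delta z|^2}{2K}-\frac{4|\Delta z|^2}{8K}=0 .$$

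Thus $z_{\omega'}\in\partial V^*(\sigma_{\omega'})$. The function $V^*$ is $\frac1{4K}$-strongly convex. Its convex conjugate $V$ therefore has a $4K$-Lipschitz gradient, and $\nabla V(z_\omega)=\sigma_\omega$.

The energy $\Psi=KV+\frac12|z|^2$ is measurable in $\mathbf x$. Its gradient belongs to $\mathcal M^{\rm pot}_{4K^2+1}$ and equals $KJ'(z_\omega)$ at $z_\omega$. ∎

### 3.5. Proof of Theorem 1

Since $\log D\le Cr^2$, there is an absolute constant $C_1$ such that the laws of Lemmas 4 and 5 have contrast at most $e^{C_1r^2}$. Take

$$r=\big\lfloor\sqrt{(\log\kappa)/C_1}\big\rfloor,$$

which is at least $2$ when $\kappa_0$ is large. If $m>k=2^r$, use only the first $k$ patterns and set the other load coordinates to zero. In either case $b\le k/m+1$.

Let $\ell$ be the inner product with $\operatorname{Re}f_*/\|\operatorname{Re}f_*\|_{L^2}$ on the last stage, applied to the first four components. Lemmas 4 and 5 realize every table on $2^{kn}$ loads. The value of $\ell$ on the response is $0$ when the stored bit is $0$. When the bit is $1$, it is at least

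$$(2^bD^C)^{-n}\ \ge\ \big(2^{kn}\big)^{-1/m-Cr^22^{-r}} .$$

For suitable absolute $c_0$ and $\kappa_0$, we have $Cr^22^{-r}\le e^{-c_0\sqrt{\log\kappa}}$ whenever $\kappa\ge\kappa_0$.

Given $N$, take the least $n\ge1$ with $2^{kn}\ge N$ and keep $N$ of the addresses. Since $2^{kn}\le2^kN$ and $\alpha\le2$, the theorem holds with $c_\kappa=4^{-k}$. ∎

## 4. Application: Limits of Data-Driven Material Modeling

Throughout this section the patterns are those of (3.7), $\kappa\ge\kappa_0$, and $\alpha$ is given by (3.1). The statements hold for $\mathcal M_\kappa$ with $d_u=4$, and for $\mathcal M_\kappa^{\rm pot}$ with $d_u=8$.

### 4.1. The number of experiments

**Theorem 2.** *There are constants $c(\kappa)>0$ and $C(m,\kappa)$ such that, for all $N\ge1$,*

$$c(\kappa)\,N^{-\alpha}\le\mathcal E_N\le C(m,\kappa)\,N^{-1/m}.$$

*The lower bound remains valid if each experiment also records the full stress field.*

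*Proof.* Apply Theorem 1 with $2N$ loads. Let $\mu$ be uniform on them, and let $\beta$ be uniformly random. With probability at least $\frac12$, the test load $\mathbf F^j$ is absent from the training set. In that case $\beta_j$ is independent of everything observed. The conditional expected error is then at least $\frac12\|u_j^1-u_j^0\|_{L^2}$. Hence $\mathcal E_N\ge\frac14c_\kappa(2N)^{-\alpha}$.

For the upper bound, let $u,u'$ solve (2.2) with boundary data $w,w'$. Testing the difference of the equations with $(u-u')-(w-w')$ gives

$$\|\nabla(u-u')\|_{L^2}\le\kappa\|\nabla(w-w')\|_{L^2}.$$

By Poincaré's inequality, $\mathcal G_A$ is Lipschitz from $[0,1]^m$ to $L^2$, uniformly in $A$.

Predict with the response to the nearest training load. Among the $N+1$ training and test loads, let $\rho_j$ be the sup-norm distance from the $j$-th to its nearest neighbor. The open cubes of side $\rho_j$ centered at the loads are disjoint and lie in a cube of side $2$. Thus $\sum_j\rho_j^m\le2^m$. Exchangeability and Jensen's inequality give $\mathbb E\rho_j\le2N^{-1/m}$. ∎

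### 4.2. The size of an IFNO

Say that a family of models has *accuracy $\varepsilon$* if, for every law $A$ in the class, some member is within $\varepsilon$ of $\mathcal G_A[\mathbf F]$ in $L^2$ for all $\mathbf F\in[0,1]^m$.

**Theorem 3.** *There is $c(\kappa)>0$ such that the following hold.*

1. *If a family of at most $2^B$ models has accuracy $\varepsilon$, where $B\ge1$ is an integer, then $\varepsilon\ge c(\kappa)B^{-\alpha}$. This includes IFNOs specified by $B$ bits, and their infinite-depth limits.*
2. *If one IFNO architecture with arbitrary real weights has accuracy $\varepsilon$, then $\varepsilon\ge c(\kappa)(n_\theta n_\sigma)^{-\alpha}$.*

*Proof.* (1) Apply Theorem 1 with $N=B+1$. Two different tables must share a model, so $2\varepsilon\ge c_\kappa(B+1)^{-\alpha}$.

(2) We use the following bound of Goldberg and Jerrum [22]. Suppose that a class of sets has $p$ real parameters, and that membership is given by a Boolean formula in $s$ polynomial inequalities of degree at most $e$ in the parameters and inputs. Then its VC dimension is at most $2p\log_2(Ces)$, with $C$ absolute.

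For each of the $2^{n_\sigma}$ activation patterns of the IFNO, all preactivations and the value of $\ell$ on the output are polynomials of degree at most $L+4$. Thresholding that value is therefore described by at most $(n_\sigma+1)2^{n_\sigma}$ polynomial inequalities. Since $L\le n_\sigma$, the resulting class has VC dimension at most $C_2n_\theta n_\sigma$, where $C_2$ is absolute.

Apply Theorem 1 with $N=\lfloor C_2n_\theta n_\sigma\rfloor+1$. If $\varepsilon<\frac12c_\kappa N^{-\alpha}$, thresholding at $\frac12c_\kappa N^{-\alpha}$ would shatter the $N$ encoded loads. This is impossible. ∎

## 5. Conclusion

For planar systems of four fields, locality and uniform ellipticity do not protect an unknown material from the curse of dimensionality. At large fixed contrast, the optimal learning exponent for the $m$ load patterns considered here is within $e^{-c_0\sqrt{\log\kappa}}$ of the nearest-neighbor exponent $1/m$. Consequently, the approximation theorem of [1] cannot be upgraded on this class to an algebraic rate whose exponent is independent of both $m$ and $\kappa$, even if the constant may depend on them.

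These are worst-case statements. The hard microstructures become finer as $N$ grows, the hard load distribution depends on $N$, and we have not optimized $\kappa_0$. The laws depend on the full gradient and are not required to be frame indifferent. Our channels use two components in each of two layers, so the proof does not cover $d_u\le3$, which includes the scalar and plane-displacement benchmarks of [1]. We also do not determine whether $e^{-c_0\sqrt{\log\kappa}}$ is the true size of the correction to $1/m$.

## References

[1] H. You, Q. Zhang, C. J. Ross, C.-H. Lee, Y. Yu, Learning deep implicit Fourier neural operators (IFNOs) with applications to heterogeneous material modeling, arXiv:2203.08205.

[2] Z. Li, N. Kovachki, K. Azizzadenesheli, B. Liu, K. Bhattacharya, A. Stuart, A. Anandkumar, Fourier neural operator for parametric partial differential equations, ICLR (2021).

[3] N. Kovachki, S. Lanthaler, S. Mishra, On universal approximation and error bounds for Fourier neural operators, J. Mach. Learn. Res. 22 (2021).

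[4] T. Marwah, A. Pokle, J. Z. Kolter, Z. C. Lipton, J. Lu, A. Risteski, Deep equilibrium based neural operators for steady-state PDEs, arXiv:2312.00234.

[5] B. H. Nguyen, M. Schneider, Universal Fourier neural operators for micromechanics, arXiv:2507.12233.

[6] N. Boullé, D. Halikias, A. Townsend, Elliptic PDE learning is provably data-efficient, Proc. Natl. Acad. Sci. USA 120 (2023).

[7] F. Schäfer, H. Owhadi, Sparse recovery of elliptic solvers from matrix-vector products, SIAM J. Sci. Comput. 46 (2024).

[8] B. Verfürth, Numerical homogenization for nonlinear strongly monotone problems, arXiv:1907.01883.

[9] R. Katende, Non-asymptotic variational learning for monotone nonlinear multiscale elliptic equations: scale-robust primal-dual bounds and strong-form statistical ill-conditioning, arXiv:2607.15702.

[10] S. Lanthaler, A. M. Stuart, The parametric complexity of operator learning, arXiv:2306.15924.

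[11] N. B. Kovachki, S. Lanthaler, H. Mhaskar, Data complexity estimates for operator learning, arXiv:2405.15992.

[12] S. Lanthaler, Operator learning of Lipschitz operators: an information-theoretic perspective, arXiv:2406.18794.

[13] S. Brugiapaglia, N. R. Franco, N. H. Nelsen, A short tour of operator learning theory: convergence rates, statistical limits, and open questions, arXiv:2603.00819.

[14] M. Camar-Eddine, P. Seppecher, Determination of the closure of the set of elasticity functionals, Arch. Ration. Mech. Anal. 170 (2003).

[15] T. Iwaniec, G. C. Verchota, A. L. Vogel, The failure of rank-one connections, Arch. Ration. Mech. Anal. 163 (2002).

[16] D. Beaver, J. Feigenbaum, Hiding instances in multioracle queries, STACS (1990).

[17] W. H. Kautz, R. C. Singleton, Nonrandom binary superimposed codes, IEEE Trans. Inform. Theory 10 (1964).

[18] H. Buhrman, R. Cleve, J. Watrous, R. de Wolf, Quantum fingerprinting, Phys. Rev. Lett. 87 (2001).

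[19] V. Giovannetti, S. Lloyd, L. Maccone, Quantum random access memory, Phys. Rev. Lett. 100 (2008).

[20] G. J. Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962).

[21] A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, Math. Program. 161 (2017).

[22] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995).
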